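# Breaking the Clifford barrier for adaptive single-copy stabilizer learning in odd prime dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive single-copy update of Bittel, Eisert, Gong, Mele and Schatzki learns a stabilizer state of $n$ qudits of prime dimension $p$ from about $2pn$ copies. Schubr showed that, under global depolarization with retained weight $c$, its cost stays linear in $n$ only when $c^2>p/(p+1)$. For odd $p$ we ask how much of this dependence on $p$ is necessary.

We prove that every adaptive single-copy learner restricted to stabilizer measurements needs at least $(p-1)n/e-1$ copies, even without noise. Unrestricted single-copy measurements replace the factor $p$ by $\log p$. For any known $c>0$, they identify every stabilizer state from $O(c^{-2}n\log(p/c))$ copies, with classical processing exponential in $n$. For fixed $\gamma>0$, the same method lists all stabilizer states of fidelity at least $1/p+\gamma$ with an arbitrary mixed input, using $O_\gamma(n\log p)$ copies.

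For centered stabilizer states, which include all graph states, we give a polynomial-time update that uses $O(n)$ noiseless copies uniformly in $p$. Its exact depolarizing threshold is $c=p/(2p-1)$, which decreases to $1/2$. For general stabilizer states, some dependence on $p$ is unavoidable, but we do not prove that $n\log p$ is optimal.

**Keywords.** stabilizer learning; qudits; single-copy measurements; magic; depolarizing noise; discrete Wigner function.

## 1 Introduction

Joint measurements on a few copies at a time learn a stabilizer state of $n$ prime-dimensional qudits from $O(n)$ copies, whatever the dimension $p$ [3]. Bittel et al. [2] showed that, for fixed $p$, adaptive single-copy measurements achieve the same order. Schubr [1] then solved their process exactly under global depolarization. His formulas deteriorate with $p$ in two ways. The noiseless process takes $pn+O_p(1)$ two-copy rounds, and it becomes exponentially slow once the noise weight exceeds roughly $1/(2p)$.

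Both effects come from one step. The update obtains the X-part of a stabilizer from its measurements, but it guesses a slope in $\mathbb F_p$. Progress therefore occurs at rate $1/p$, while noise causes damage at a rate independent of $p$. We show that no choice of stabilizer measurements avoids the resulting factor $p$ in the copy count. We also show that other single-copy measurements reduce it exponentially.

The argument has three parts.

1. We bound the success probability of every stabilizer-measurement protocol by a recursion in the number of qudits.
2. We show that the slope can be measured if the target has a known center of symmetry. The measurement keeps coherence along lines through that center.
3. We locate such centers for an arbitrary target, and use differences of centers to filter out noise.

### 1.1 Relationship to earlier work

The pivoting update and the use of a birth–death potential to analyze it are due to Bittel et al. [2]. The exact noisy chain and its asymptotics are due to Schubr [1]. Our chain is a time change of his at a different parameter, so we quote his asymptotics in Corollary 4.2.

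To our knowledge, the best previous single-copy bound in terms of both parameters is $O(\min\{pn,\,n^2\log p\})$. The first term comes from [2]. The second follows from the shadow protocol of Mao, Yi and Zhu [4] by a union bound over stabilizer states. They showed that one magic gate removes a factor $p$ from qudit fidelity estimation, which is the closest precedent for our separation. Kwon [5] and the preprint [6] separate stabilizer measurements from general ones on specially constructed stabilizer ensembles. Our separation concerns the number of copies in the standard learning problem.

Several ingredients are borrowed. We use the phase-space formalism as presented by Gross [7]. Decoding a polynomial phase by computing the polynomial and then applying a Fourier transform appears in Bacon, Childs and van Dam [8]. Lemma 5.1 adapts the Ettinger–Høyer measurement for the dihedral hidden subgroup problem [9]. Postselecting on learned stabilizers is the bootstrapping idea of Chen, Gong, Ye and Zhang [10], also used under depolarization by Tang and Steckmann [11]. Both of those works obtain their stabilizers by Bell sampling.

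### 1.2 The model and main conclusions

Throughout, $p$ is an odd prime, and implicit constants are absolute unless subscripts indicate otherwise. The depolarized input with target $|s\rangle$ is

$$\rho=c|s\rangle\langle s|+(1-c)\frac{I}{p^n},\qquad 0<c\le1. \tag{1}$$

A *single-copy protocol* applies one POVM to each copy. The POVM may depend on all earlier outcomes and on private randomness, and classical memory is unlimited.

A *stabilizer measurement* is a POVM whose effects are nonnegative combinations of pure stabilizer projectors. This covers all circuits made of Clifford gates, stabilizer ancillas, Pauli measurements and classical feedback, including feedback within one copy.

A stabilizer state is *centered* if it is fixed by the reflection $\Pi|y\rangle=|-y\rangle$. All weighted graph states are centered, including the starting example $|+_p\rangle^{\otimes n}$ of [1].

For pure inputs and success probability $2/3$, our results give the following picture. The upper bound in the first row is from [1, 2].

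| Targets | Single-copy measurements | Copies | Time of the learner |
|---|---|---|---|
| Centered, or all | Stabilizer | $\Theta(pn)$ | $\mathrm{poly}(n,p)$ |
| Centered | Unrestricted | $\Theta(n)$ | $\mathrm{poly}(n,\log p)$ |
| All | Unrestricted | $O(n\log p)$ and $\Omega(n+\log\log p)$ | $p^n\,\mathrm{poly}(n,\log p)$ |

Theorem 3.1 proves the lower bound in the first row. Section 4 treats centered targets. It gives the exact depolarizing threshold $p/(2p-1)$ for the new update, and shows that the update tolerates arbitrary noise above fidelity $2p/(3p-1)$. Theorems 6.1 and 6.2 treat all targets. Proposition 7.1 gives the lower bounds for unrestricted measurements.

Several of our procedures return a list of $N$ candidates. By Hoeffding's inequality, measuring their projectors on $O(N\varepsilon^{-2}\log(2N/\delta))$ fresh copies selects one whose fidelity is within $\varepsilon$ of the best listed, with failure probability at most $\delta$. We call this step *selection*. For input (1), the choice $\varepsilon=c/2$ returns the target if it is listed, because distinct stabilizer states have fidelity at most $1/p$.

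## 2 Phase-space geometry and the ray update

### 2.1 Cosets and reflections

Let $\omega=e^{2\pi i/p}$ and $V=\mathbb F_p^{2n}$, with symplectic form $[(x,z),(x',z')]=x\cdot z'-z\cdot x'$. Define

$$W(x,z)|y\rangle=\omega^{z\cdot(y+x/2)}|y+x\rangle,\qquad\text{so that}\qquad W(v)W(v')=\omega^{-[v,v']/2}W(v+v'). \tag{2}$$

A Lagrangian is an $n$-dimensional isotropic subspace $L\le V$. The operator $p^{-n}\sum_{\ell\in L}W(\ell)$ is a projector of trace one, which we write as $|L\rangle\langle L|$. For a coset $\Omega=v+L$, put $|\Omega\rangle=W(v)|L\rangle$, defined up to phase. These are all the pure stabilizer states. By (2), $W(\ell)$ has eigenvalue $\omega^{-[\ell,v]}$ on $|v+L\rangle$ for $\ell\in L$. Thus the cosets of $L$ label an orthonormal basis.

We use four standard facts; see [7] for background.

- There are $N_n=\prod_{j=1}^n(p^j+1)$ Lagrangians.
- The symplectic group is transitive on isotropic subspaces of each dimension.
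- Each symplectic map $g$ has a Clifford unitary $U_g$ with $U_gW(v)U_g^\dagger=W(gv)$.
- Contracting some qudits of a stabilizer state with $\langle0|$ gives a scalar multiple of a stabilizer state.

By transitivity, a fixed nonzero vector lies in a uniform Lagrangian with probability $1/(p^n+1)$.

As in [1], set $D=\{z:(0,z)\in L\}$, let $A=D^\perp$ be its dot-product complement, and call $r=\dim A$ the missing rank.

**Lemma 2.1 (Centered states).** *The X-projection of $L$ is $A$. The formula $Q(x)=x\cdot z/2$ for $(x,z)\in L$ defines a function on $A$ with $Q(\lambda x)=\lambda^2Q(x)$, and*

$$|L\rangle=p^{-r/2}\sum_{x\in A}\omega^{Q(x)}|x\rangle. \tag{3}$$

*In particular, $\Pi|L\rangle=|L\rangle$.*

*Proof.* Isotropy puts the X-projection inside $D^\perp$, and both spaces have dimension $n-\dim D$. Two choices of $z$ for the same $x\in A$ differ by an element of $D$, so $Q$ is well defined. Homogeneity follows by scaling $(x,z)$. Applying $p^{-n}\sum_\ell W(\ell)$ to $|0\rangle$ and normalizing gives (3). □

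The reflection about $v\in V$ and the corresponding unnormalized Wigner function are

$$\Pi_v=W(v)\Pi W(v)^\dagger=W(2v)\Pi,\qquad w_\rho(v)=\operatorname{tr}(\Pi_v\rho)\in[-1,1].$$

**Lemma 2.2 (Reflections).** *For every state $\rho$ and Lagrangian coset $\Omega$:*

*(i) $\operatorname{tr}\Pi_v=1$, $\;W(y)\Pi_vW(y)^\dagger=\Pi_{v+y}$, and $U_g\Pi_vU_g^\dagger=\Pi_{gv}$.*

*(ii) $\sum_{v\in V}w_\rho(v)^2\le p^n$.*

*(iii) The Wigner function of $|\Omega\rangle$ is the indicator of $\Omega$, and*

$$\langle\Omega|\rho|\Omega\rangle=p^{-n}\sum_{v\in\Omega}w_\rho(v). \tag{4}$$

*Proof.* Only $|0\rangle$ contributes to $\operatorname{tr}\Pi$, so every reflection has trace one. Translation covariance follows from (2). Since $\operatorname{tr}(W(v)\Pi)=1$ for all $v$, we have $\Pi=p^{-n}\sum_vW(v)$, which commutes with $U_g$. This proves (i).

Next, $\operatorname{tr}(\Pi_v\Pi_{v'})=\operatorname{tr}(W(2v)W(-2v'))=p^n\delta_{v,v'}$. Bessel's inequality and $\operatorname{tr}\rho^2\le1$ give (ii).

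For (iii), translate so that $\Omega=L$. Lemma 2.1 gives $\langle L|\Pi_v|L\rangle=\langle L|W(2v)|L\rangle=\mathbf 1_L(v)$. It also gives $p^{-n}\sum_{v\in L}\Pi_v=|L\rangle\langle L|\Pi=|L\rangle\langle L|$. □

Hence the centered states are exactly the states $|L\rangle$. We call each point of $\Omega$ a *center* of $|\Omega\rangle$. If $v$ is a center, then $W(v)^\dagger|\Omega\rangle$ is centered.

### 2.2 One adaptive round

Represent each line through the origin of $\mathbb F_p^n$ by its vector $u$ whose first nonzero coordinate is one. For $\alpha\in\mathbb F_p$, define

$$|e_{u,\alpha}\rangle=\frac1{\sqrt{2p}}\sum_{\lambda\ne0}\omega^{\alpha\lambda^2}|\lambda u\rangle,\qquad \kappa=\langle e_{u,\alpha}|e_{u,\alpha}\rangle=\frac{p-1}{2p}\in\Big[\frac13,\frac12\Big). \tag{5}$$

Summing $|e_{u,\alpha}\rangle\langle e_{u,\alpha}|$ over $\alpha$ retains only the terms $|\lambda u\rangle\langle\pm\lambda u|$, each with coefficient $1/2$. The sum over all $(u,\alpha)$ is therefore $(I+\Pi)/2-|0\rangle\langle0|$. Adding the null effect $|0\rangle\langle0|+(I-\Pi)/2$ gives a POVM, the *ray measurement*.

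The *ray learner* keeps a frame $C=U_g$, initially the identity. Its current candidate is $C^\dagger|0\rangle$. Each round uses one copy:

1. Apply $C$ and perform the ray measurement.
2. On the null outcome, keep $C$.
3. On outcome $(u,\alpha)$, form the Lagrangian
$$M_{u,\alpha}=\{(\lambda u,z):\lambda\in\mathbb F_p,\ u\cdot z=2\alpha\lambda\}.$$
Choose a symplectic $g'$ taking it to $\{0\}\times\mathbb F_p^n$, and replace $C$ by $U_{g'}C$.

Step 3 is the pivot and local correction of [2], with the slope supplied by the outcome. For a centered target, the candidate equals the target exactly when $r=0$ in the current frame.

To implement the measurement, first test for the zero string. Then reversibly map $|\lambda u\rangle$ to $|u\rangle|\lambda^2\rangle|b\rangle$, where the bit $b$ distinguishes $\lambda$ from $-\lambda$. Measure $u$, measure $b$ in the $|\pm\rangle$ basis, and measure the middle register in the Fourier basis. The zero string and the minus outcome are null.

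Erasing $\lambda$ requires a modular square root, which is efficient once a quadratic nonresidue has been found classically. A round therefore costs $\mathrm{poly}(n,\log p)$ arithmetic gates and Fourier transforms over $\mathbb F_p$.

**Lemma 2.3 (Exact rank change).** *Let $|L\rangle$ be the target in the current frame. Outcome $(u,\alpha)$ lowers $r$ by one if $u\in A$ and $\alpha=Q(u)$. It preserves $r$ if $u\in A$ and $\alpha\neq Q(u)$. It raises $r$ by one if $u\notin A$.*

*Proof.* The new rank is $n-\dim(L\cap M_{u,\alpha})$. The part of this intersection with $\lambda=0$ is $\{0\}\times(D\cap u^\perp)$. It has dimension $\dim D$ if $u\in A$, and $\dim D-1$ otherwise. One further dimension is present exactly when some $(u,z)\in L$ satisfies $u\cdot z=2\alpha$. This means that $u\in A$ and $Q(u)=\alpha$. □

## 3 A lower bound for all stabilizer measurements

**Theorem 3.1 (Clifford barrier).** *Let $L$ be a uniform Lagrangian. A single-copy protocol that applies stabilizer measurements to $T$ copies of $|L\rangle$ identifies $L$ with probability at most*

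$$\frac{(T+1)^n}{n!\,(p-1)^n}. \tag{6}$$

*Proof.* Let $f(n,T)$ be the supremum of the success probability, with $f(0,T)=1$. We use induction on $T$. Since $p^j-1\ge j(p-1)$, the value $f(n,0)=1/N_n$ satisfies (6).

Let $n,T\ge1$. We may fix the private randomness and refine the first measurement into effects $m_i|\Omega_i\rangle\langle\Omega_i|$, where $\Omega_i=v_i+M_i$. Take the trace of the completeness relation against $I$ and against $\Pi$. Lemma 2.2 gives

$$\sum_im_i=p^n,\qquad\sum_{i:\,0\in\Omega_i}m_i=1. \tag{7}$$

By Lemma 2.2(iii), $|\langle\Omega_i|L\rangle|^2=p^{-n}|\Omega_i\cap L|$. A nonempty intersection is a coset of $K=M_i\cap L$. In that case $v_i\in M_i+L$, so $[v_i,K]=0$. Let $\mathcal K_{i,d}$ be the family of $d$-dimensional subspaces $K\le M_i$ with $[v_i,K]=0$. Then

$$|\langle\Omega_i|L\rangle|^2\le\sum_{d=0}^np^{d-n}\sum_{K\in\mathcal K_{i,d}}\mathbf 1[K\le L]. \tag{8}$$

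Let $g_i(L)$ be the success probability of the remaining protocol after outcome $i$. Fix an isotropic $K$ of dimension $d$. Conditional on $K\le L$, a Clifford depending only on $K$ transforms $|L\rangle$ into $|L'\rangle\otimes|0\rangle^{\otimes d}$, with $L'$ uniform on $n-d$ qudits. A stabilizer measurement on this state induces a stabilizer measurement on $|L'\rangle$. Consequently

$$\mathbb E_L\big[\mathbf 1[K\le L]\,g_i(L)\big]\le\frac{N_{n-d}}{N_n}f(n-d,T-1). \tag{9}$$

In terms of Gaussian binomials, $|\mathcal K_{i,d}|=\binom nd_p$ if $0\in\Omega_i$. Otherwise $[v_i,\cdot]$ is a nonzero functional on $M_i$, and $|\mathcal K_{i,d}|=\binom{n-1}d_p$. By (7),

$$\sum_im_i|\mathcal K_{i,d}|=\binom nd_p+(p^n-1)\binom{n-1}d_p=p^{n-d}\binom nd_p.$$

The total success probability is $\sum_im_i\mathbb E_L[|\langle\Omega_i|L\rangle|^2g_i(L)]$. Substituting (8) and (9), we obtain

$$f(n,T)\le\sum_{d=0}^n\binom nd_p\frac{N_{n-d}}{N_n}f(n-d,T-1).$$

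The coefficients satisfy

$$\binom nd_p\frac{N_{n-d}}{N_n}=\prod_{j=1}^d\frac{p^{n-d+j}-1}{(p^j-1)(p^{n-d+j}+1)}\le\frac1{d!\,(p-1)^d}.$$

The induction hypothesis now bounds $f(n,T)$ by $(p-1)^{-n}\sum_dT^{n-d}/(d!(n-d)!)$, which equals (6). □

**Corollary 3.2 (Copy lower bounds).** *Suppose a single-copy protocol with stabilizer measurements identifies every centered target from $T$ copies of (1), with probability at least $2/3$. Then*

$$T\ge\frac{(p-1)n}{e}-1\quad\text{if }c=1,\qquad T\ge\frac{(p-1)n-3}{9c}\quad\text{for all }c.$$

*Proof.* The first bound follows from (6) and $n!\ge e(n/e)^n$.

For the second, regard each copy as independently pure with probability $c$ and maximally mixed otherwise. Condition on which copies are pure. The outcomes on the other copies can be simulated without the target, so (6) applies with $T$ replaced by the number of pure copies. That number exceeds $3cT$ with probability at most $1/3$. Hence $(3cT+1)^n\ge n!(p-1)^n/3$, which implies $3cT+1\ge(p-1)n/3$. □

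Thus no redesign using single-copy stabilizer measurements can improve the leading noiseless cost $2pn$ by more than a factor $2ep/(p-1)$, even with unlimited computation.

## 4 The exact chain and dimension-free budgets

In this section the target is centered. Let $r_t$ be its missing rank after $t$ rounds of the ray learner, and let $\tau_0$ be the first time at which $r_t=0$.

**Theorem 4.1 (Exact transition law).** *For input (1), the rank is a birth–death chain with downward and upward probabilities*

$$a_r=\frac{1-p^{-r}}{2p}\big[c(p-1)+(1-c)p^{r-n}\big],\qquad b_r=\frac{1-c}2(1-p^{r-n}). \tag{10}$$

*Proof.* In every frame the input has the form (1) with a centered target. For $u\in A$, equations (3) and (5) give

$$|\langle e_{u,Q(u)}|L\rangle|^2=\frac{(p-1)^2}{2p^{r+1}}.$$

For $u\notin A$, all the vectors $|e_{u,\alpha}\rangle$ are orthogonal to $|L\rangle$. The maximally mixed state gives each nonnull outcome probability $\kappa p^{-n}$. By Lemma 2.3, there are $(p^r-1)/(p-1)$ downward outcomes and $p(p^n-p^r)/(p-1)$ upward outcomes. Summing their probabilities gives (10). □

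**Corollary 4.2 (Three regimes).** *Fix $p$ and $0<c<1$, and start from $r=n$. Then*

$$\mathbb E\tau_0=\begin{cases}\dfrac{2pn}{(2p-1)c-p}+o(n),& c>\dfrac p{2p-1},\\[2mm]\dfrac{2p-1}{p-1}\,n^2+O_p(n),& c=\dfrac p{2p-1},\\[2mm]\Theta_{p,c}(R^n),\quad R=\dfrac{p(1-c)}{(p-1)c},& c<\dfrac p{2p-1}.\end{cases}$$

*For $c=1$, rank zero is absorbing and $\mathbb E\tau_0\le3(n+1)$ for all odd $p$.*

*Proof.* Schubr's chain with parameter $s\in(0,1)$ moves down with probability $p^{-1}(1-p^{-r})[s+(1-s)p^{r-n}]$ and up with probability $(1-s)(1-p^{r-n})$. By [1, Theorems 5.1, 5.2 and 6.1], its mean hitting time from $n$ is:

- $n/(s/p-1+s)+o(n)$ if $s>p/(p+1)$;
- $(p+1)n^2/2+O_p(n)$ if $s=p/(p+1)$;
- $\Theta_{p,s}\big((p(1-s)/s)^n\big)$ if $s<p/(p+1)$.

Put $\theta=(c(p-1)+1-c)/2$ and $s=c(p-1)/(2\theta)$. The probabilities (10) are $\theta$ times his. The first-step equations then show that our mean is his divided by $\theta$, and substitution gives the three cases.

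For $c=1$, we have $b_r=0$ and $\mathbb E\tau_0=\kappa^{-1}\sum_{r=1}^n(1-p^{-r})^{-1}\le3(n+1)$. □

The next bound is uniform in $p$ and also covers arbitrary noise. Define

$$\epsilon_j=\tfrac32\,3^{-j/2},\qquad C_0=\prod_{j\ge1}(1-\epsilon_j)^{-1}<\infty.$$

**Theorem 4.3 (Dimension-free budgets).** *Let $|L\rangle$ be centered and let $\mu>0$. Assume one of the following:*

*(a) $\rho$ has the form (1) with target $|L\rangle$, and $\mu\le\kappa c-(1-c)/2$.*

*(b) $\rho$ is any state, $F=\langle L|\rho|L\rangle$, and $\mu\le\kappa F-(1-F)$.*

*Then $\mathbb E\tau_0\le C_0n/\mu$. Moreover, put $T=\lceil2C_0n/\mu\rceil$ and stop at an independent uniform time in $\{0,\dots,T-1\}$. The candidate at that time is $|L\rangle$ with probability at least $\mu/(4C_0)$.*

A positive $\mu$ exists in (a) exactly when $c>p/(2p-1)$, and in (b) exactly when $F>2p/(3p-1)$.

*Proof.* We first show that, conditional on any history ending at rank $r\ge1$,

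$$\mathbb P(\text{down})\ge a(1-\epsilon_r),\qquad\mathbb P(\text{up})\le a-\mu, \tag{11}$$

where $a=\kappa c$ in case (a) and $a=\kappa F$ in case (b). Case (a) follows from (10).

In case (b), work in the current frame and note that $F>2/3$. The upward effects sum to a projector annihilating $|L\rangle$. Their total probability is therefore at most $1-F\le a-\mu$.

The downward vectors $|e_{u,Q(u)}\rangle$ have disjoint supports, so their effects sum to $\kappa P$ for a projector $P$. By (3), the range of $P$ contains the unit vector $|\chi\rangle$ proportional to $|L\rangle-p^{-r/2}|0\rangle$. Since $|\langle\chi|L\rangle|^2=1-p^{-r}$, the projectors onto these two vectors differ by $p^{-r/2}$ in operator norm. Hence

$$\mathbb P(\text{down})\ge\kappa\langle\chi|\rho|\chi\rangle\ge\kappa(F-p^{-r/2})\ge\kappa F(1-\epsilon_r).$$

This proves (11). Now set

$$d_r=\mu^{-1}\prod_{j\ge r}(1-\epsilon_j)^{-1},\qquad\Phi(r)=\sum_{j=1}^rd_j.$$

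We have $1/\mu\le d_r\le C_0/\mu$ and $(1-\epsilon_r)d_r=d_{r+1}$. At rank $r\ge1$, the expected change of $\Phi$ is at most

$$-a\,d_{r+1}+(a-\mu)d_{r+1}\le-1.$$

Optional stopping gives $\mathbb E\tau_0\le\Phi(n)\le C_0n/\mu$.

At rank zero, the expected change is at most $d_1$. Summing over $T$ rounds gives

$$-\Phi(n)\le-T+(1+d_1)\sum_{t<T}\mathbb P(r_t=0).$$

Since $\Phi(n)\le T/2$ and $1+d_1\le2C_0/\mu$, the last assertion follows. □

In case (a), $O(1/\mu)$ independent runs followed by selection identify the target with probability at least $2/3$. They use $O(n/\mu^2)$ copies and $\mathrm{poly}(n,\log p,1/\mu)$ time.

## 5 Locating centers and filtering the noise

Reflections about different points do not commute. However, the reflections about the points of one Lagrangian coset share a decomposition into blocks of size at most two. This lets us estimate them all together.

**Lemma 5.1 (Estimating a coset).** *Let $\Lambda$ be a known Lagrangian coset and $\rho$ any state. Single-copy measurements on $\lceil8\eta^{-2}\ln(2p^n/\delta)\rceil$ copies estimate $w_\rho$ at every point of $\Lambda$ within $\eta$, except with probability at most $\delta$.*

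*Proof.* By Lemma 2.2(i), a known Clifford reduces the task to $\Lambda=\{0\}\times\mathbb F_p^n$. There

$$\Pi_{(0,z)}|y\rangle=\omega^{-2z\cdot y}|-y\rangle,$$

so every $\Pi_{(0,z)}$ preserves each block $\operatorname{span}\{|y\rangle,|-y\rangle\}$. On a block with $y\ne0$, it acts as $\cos\varphi\,\sigma_X+\sin\varphi\,\sigma_Y$ for a known angle $\varphi=\varphi(y,z)$.

Measure which block the copy lies in. On the zero block, record $1$ for every $z$. On any other block, measure $\sigma_X$ or $\sigma_Y$ with equal probability, obtaining $o=\pm1$. For each $z$, record $2o\cos\varphi$ or $2o\sin\varphi$, respectively.

The value recorded for $z$ has mean $w_\rho(0,z)$ and lies in $[-2,2]$. Hoeffding's inequality and a union bound over $z$ complete the proof. □

**Lemma 5.2 (Sampling heavy points).** *For $0<\eta\le1$, there is a single-copy procedure using $O(\eta^{-2}n\log p)$ copies with the following property. For every state $\rho$, it outputs each point $v$ satisfying $w_\rho(v)\ge\eta$ with probability at least $\eta^2p^{-n}/10$.*

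*Proof.* Choose a uniform Lagrangian coset $\Lambda$. Apply Lemma 5.1 with accuracy $\eta/4$ and failure probability $1/2$. Output a uniform point among those with estimate at least $3\eta/4$, and abort if there are none.

Let $B=\{v':w_\rho(v')\ge\eta/2\}$. Lemma 2.2(ii) gives $|B|\le4p^n/\eta^2$. Fix $v$ with $w_\rho(v)\ge\eta$. It belongs to $\Lambda$ with probability $p^{-n}$. Conditional on this event, each other point belongs to $\Lambda$ with probability $1/(p^n+1)$. Thus the conditional mean of $|B\cap\Lambda|$ is at most $1+4/\eta^2\le5/\eta^2$.

When $v\in\Lambda$ and the estimates are accurate, the list contains $v$ and is contained in $B\cap\Lambda$. By Jensen's inequality, the probability of outputting $v$ is at least $p^{-n}\cdot\frac12\cdot\eta^2/5$. □

One center makes the ray learner applicable. Further centers supply stabilizers with which to raise the fidelity.

Given points $v_0,\dots,v_k$ and a parameter $\tau\in(0,1]$, the *completion procedure* works as follows.

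1. Put $K=\operatorname{span}\{v_j-v_0:1\le j\le k\}$, and abort unless $K$ is isotropic.
2. Apply $W(v_0)^\dagger$ to each incoming copy and test the projector $P_K=|K|^{-1}\sum_{\ell\in K}W(\ell)$. Discard the copy if it fails.
3. Pass the accepted copies to the randomly stopped ray learner of Theorem 4.3, with $\mu=1/15$ and $T=\lceil30C_0n\rceil$. Abort if it has not finished after $\lceil2T/\tau\rceil$ incoming copies.

Each copy is fully measured before the next arrives, so this is a single-copy protocol.

**Proposition 5.3 (From centers to the state).** *Let $\rho$ be any state with $F=\langle\Omega|\rho|\Omega\rangle\ge\tau$. Let $H\subseteq\Omega$ have size $hp^n$, and suppose $(ph)^{-k}\le F/8$. If $v_0,\dots,v_k$ are independent and uniform in $H$, the completion procedure outputs $|\Omega\rangle$ with probability at least $1/(240C_0)$, after undoing the displacement. It uses $O(n/\tau)$ copies.*

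*Proof.* Let $L$ be the direction of $\Omega$. Then $K\le L$, and the displaced target is $|L\rangle$. For $\sigma\in V/L$, put $\pi(\sigma)=\langle\Omega+\sigma|\rho|\Omega+\sigma\rangle$. This is a probability distribution with $\pi(0)=F$, and it does not depend on the sampled points.

The projector $P_K$ is diagonal in the basis labeled by $V/L$. The acceptance probability is therefore

$$q=F+\sum_{\sigma\ne0}\pi(\sigma)\prod_{j=1}^k\mathbf 1\big[[\sigma,v_j-v_0]=0\big].$$

For fixed $v_0$ and $\sigma\ne0$, the equation $[\sigma,v-v_0]=0$ holds at exactly $p^{n-1}$ points of $\Omega$. Each $v_j$ with $j\ge1$ satisfies it independently with probability at most $1/(ph)$. Hence $\mathbb E(q-F)\le F/8$. By Markov's inequality, $q\le5F/4$ with probability at least $1/2$.

Fix points for which this holds. Since $P_K|L\rangle=|L\rangle$, an accepted copy has fidelity $F/q\ge4/5$ with $|L\rangle$. Theorem 4.3(b) applies because $\frac13\cdot\frac45-\frac15=\frac1{15}$. The learner thus succeeds with probability at least $1/(60C_0)$ when given enough accepted copies.

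The waiting time for $T$ acceptances has mean at most $T/\tau$, so it fits the budget with probability at least $1/2$. It is independent of the learner's outcomes, because $q$ does not depend on the frame. Multiplying the three probabilities proves the claim. □

## 6 Learning arbitrary stabilizer states

**Theorem 6.1 (Logarithmic dependence on the dimension).** *Let $c\in(0,1]$ be known. There is a single-copy protocol that identifies any stabilizer target from*

$$O\!\left(\frac n{c^2}\log\frac pc\right)$$

*copies of (1), with probability at least $2/3$. Its classical running time is $p^n\,\mathrm{poly}(n,\log p,1/c)$.*

*Proof.* Write the target as $|\Omega\rangle$, with direction $L$. Its fidelity is $F=c+(1-c)p^{-n}\ge\max\{c,p^{-n}\}$. Put

$$k=\lceil\log_p(8/F)\rceil,\qquad m=4(k+1).$$

Then $k\le n+2$ and $m\log p=O(\log(p/c))$.

One trial draws $m$ independent uniform Lagrangian cosets. It applies Lemma 5.1 to each, with accuracy $c/3$ and failure probability $1/(2m)$. Since $\log m=O(n)$, this uses $O(c^{-2}n\log(p/c))$ copies in total. By Lemma 2.2,

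$$w_\rho=c\,\mathbf 1_\Omega+(1-c)p^{-n}.$$

Thus, whichever cosets were drawn, the estimates determine all their intersections with $\Omega$ with probability at least $1/2$.

A uniform Lagrangian $M$ meets $L$ nontrivially with probability at most

$$\frac{p^n-1}{p-1}\cdot\frac1{p^n+1}<\frac12.$$

If $M\cap L=0$, a uniform coset of $M$ meets $\Omega$ in a single uniform point. Otherwise the intersection is empty or has at least $p$ points. Markov's inequality for the waiting time shows that at least $k+1$ of the $m$ intersections are singletons with probability at least $1/2$. Given which ones are singletons, their points are independent and uniform.

The trial passes the first $k+1$ singleton points it finds to the completion procedure, with $\tau=F$, and aborts if there are too few. Proposition 5.3 applies with $H=\Omega$. The trial therefore returns the target with probability at least $1/(960C_0)$.

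A constant number of trials, followed by selection on $O(c^{-2})$ copies, gives success probability at least $2/3$. Evaluating the $p^n$ estimates on each coset is the only step that is not polynomial in $n$, $\log p$ and $1/c$. □

**Theorem 6.2 (Arbitrary mixed inputs).** *For each $0<\gamma<1$, there is a constant $C(\gamma)$, independent of $n$ and $p$, with the following property. Given $\gamma$, $\delta\in(0,1)$ and*

$$C(\gamma)\,n\log p\,\log(2/\delta)$$

*copies of any state $\rho$, a single-copy protocol outputs at most $C(\gamma)\log(2/\delta)$ stabilizer states. With probability at least $1-\delta$, the list contains every stabilizer state whose fidelity with $\rho$ is at least $1/p+\gamma$. For fixed $\gamma$ and $\delta$, the classical running time is $p^n\,\mathrm{poly}(n,\log p)$.*

*Proof.* Set

$$\eta=\frac\gamma2,\qquad k=\left\lceil\frac{\ln(8/\gamma)}{\ln(1+p\gamma/2)}\right\rceil,\qquad\beta=\frac1{240C_0}\left(\frac{\gamma^3}{80}\right)^{k+1}.$$

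One trial runs the sampler of Lemma 5.2 independently $k+1$ times, and then runs the completion procedure with $\tau=\gamma$. It uses $O(k\gamma^{-2}n\log p)$ copies.

Fix $\Omega$ with fidelity $F\ge1/p+\gamma$. Let $H=\{v\in\Omega:w_\rho(v)\ge\eta\}$ and $h=|H|/p^n$. Equation (4) and $w_\rho\le1$ imply $F\le h+\eta$. Hence $h\ge1/p+\gamma/2$, and

$$(ph)^{-k}\le\gamma/8\le F/8.$$

By Lemma 5.2, the law of each sampled point dominates $\eta^2h/10\ge\gamma^3/80$ times the uniform distribution on $H$. Proposition 5.3 then shows that a trial outputs $|\Omega\rangle$ with probability at least $\beta$.

The trial does not depend on $\Omega$, so at most $1/\beta$ states meet the fidelity condition. By a union bound, $\lceil\beta^{-1}\ln(1/(\beta\delta))\rceil$ trials find them all with probability at least $1-\delta$. Since $p\ge3$, both $k$ and $1/\beta$ are bounded in terms of $\gamma$ alone. □

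Suppose the best stabilizer fidelity of $\rho$ is at least $1/p+\gamma$. Selection then gives a stabilizer state within $\varepsilon$ of that optimum, using $O_\gamma(n\log p+\varepsilon^{-2})$ copies at constant confidence.

The proof gives $C(\gamma)=\exp O(\gamma^{-1}\log^2(2/\gamma))$ in general. When $\gamma\ge p^{-1/2}$, the integer $k$ is bounded by an absolute constant, and the overhead is polynomial in $1/\gamma$.

The value $1/p$ cannot be lowered for a list of bounded size. The states $|M_{u,\alpha}\rangle$ number at least $p^n$, and each has fidelity exactly $1/p$ with $|0\rangle$.

## 7 Lower bounds for unrestricted measurements

**Proposition 7.1.** *Consider identification of a pure target from $T$ copies, with success probability at least $2/3$.*

*(i) Learning all centered states requires $T\ge(n+1)/2$, even with joint measurements.*

*(ii) Learning all stabilizer states by a single-copy protocol requires $T\ge\log_3\log_{16}(p^2/2)$, for every $n\ge1$.*

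*Proof.* For (i), the traces of the effects on $T$ copies sum to $p^{nT}$. The average success probability is therefore at most $p^{nT}/N_n\le p^{nT-n(n+1)/2}$. The exponent is an integer, so success probability $2/3$ forces it to be nonnegative.

For (ii), appending known qudits reduces the claim to $n=1$. Draw $s$ uniformly from the $p(p+1)$ stabilizer states. They form a complete set of mutually unbiased bases, and hence a projective 2-design [12]. For any nonzero effect $E$, the ratio $\ell_s(E)=p\langle s|E|s\rangle/\operatorname{tr}E$ satisfies

$$\mathbb E_s\,\ell_s(E)^2=\frac p{p+1}\left(1+\frac{\operatorname{tr}E^2}{(\operatorname{tr}E)^2}\right)\le2.$$

Let $\mathbb P$ be the joint law of $s$ and the transcript. Let $\mathbb Q$ be their law when the protocol receives maximally mixed copies instead, so that $s$ is independent of the transcript. The likelihood ratio after $t$ copies is $Z_t=\prod_{j\le t}\ell_s(E_j)$, where $E_j$ is the observed effect.

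Put $B_t=16^{3^t}$, so that $Z_0\le B_0$. Then

$$\mathbb P(Z_{t-1}\le B_{t-1},\ Z_t>B_t)\le\frac{\mathbb E_{\mathbb Q}\big[Z_t^2\,\mathbf 1[Z_{t-1}\le B_{t-1}]\big]}{B_t}\le\frac{2B_{t-1}^2}{B_t}=\frac2{B_{t-1}}.$$

These bounds sum to less than $1/6$. Under $\mathbb Q$, the output equals $s$ with probability at most $p^{-2}$. The true success probability is thus at most $1/6+B_T/p^2$, which forces $B_T\ge p^2/2$. □

## 8 Interpretation and limitations

The factor $p$ in the speed computed in [1] belongs to single-copy stabilizer measurements as a class. On pure centered states, those measurements need $\Theta(pn)$ copies, while the ray measurement needs $\Theta(n)$. The noise thresholds also move in opposite directions as $p$ grows. The threshold $\sqrt{p/(p+1)}$ of the original update tends to one. On centered targets, the threshold $p/(2p-1)$ of the ray update tends to one half.

For a general target, our learner incurs its factor $\log p$ and its exponential classical cost only while locating centers. If one center is supplied, all the efficient guarantees of Section 4 apply. Without a center, we claim no polynomial-time improvement of the threshold. The construction also gives nothing for qubits, where the reflection $y\mapsto-y$ is trivial.

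Proposition 7.1(ii) rules out a bound of $O(n)$ copies uniformly in $p$ for general targets. The gap between $\Omega(n+\log\log p)$ and $O(n\log p)$ remains open.

## AI assistance

This manuscript was derived and written by an AI model. All results are analytic, and no numerical checks were run.
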